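\documentclass[aps,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\parskip=\medskipamount

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Independent spectral peaks in ensembles of trees and sum rules for dendrimers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjacency eigenvalues of a finite tree are totally real algebraic integers, and their multiplicities are invariant under a change of sign and under algebraic conjugation. We ask whether the peak heights in the spectral densities of tree ensembles obey any other linear relation. When vertex degrees are unrestricted they do not: every monic, even, real-rooted integer polynomial is the quotient of the characteristic polynomials of two forests. In particular, every bipartite graph becomes cospectral with a forest after suitable trees are added to it. Moreover, any finite change of the nonzero spectrum that respects these constraints is produced by exchanging one tree-shaped limb for another. Hence, for any fixed connected bipartite graph with a cycle, almost every large labelled tree is cospectral with a graph having it as a component. Dendrimers (generalized Bethe trees) behave differently. Differences of their spectra realize every such change up to a scale factor, but at fixed scale their ensembles of finite mean size satisfy infinitely many additional sum rules.
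\end{abstract}

\maketitle

\section{Introduction}

The resonance spectrum of a dilute polymer solution is a superposition of the spectra of its molecules. In the simplest model a molecule is a finite connected graph, and its resonances are the eigenvalues of the adjacency matrix. The spectral density of the solution is then a collection of peaks whose heights depend linearly on the concentrations. It is natural to ask how much these heights say about the shape of the molecules.

Avetisov, Krapivsky and Nechaev \cite{akn} described the hierarchy of peaks for linear chains with exponentially distributed lengths. Kovaleva, Maximov, Nechaev and Valba \cite{kmnv} did the same for full binary trees and star-like graphs. They found that one large binary tree has the spectral density of an ensemble of chains, stretched by the factor $\sqrt2$. They concluded that such spectra reflect number theory more than the topology of the molecules.

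We turn this conclusion into a precise question. The peaks of a tree ensemble are subject to three evident constraints: they lie at totally real algebraic integers, conjugate numbers have equal heights, and the density is even. \emph{Does the tree topology impose any further linear relation on the heights?} In finite terms, can one raise a single family of conjugate peaks and leave all the others exactly as they were? Any further relation would be a test capable of certifying that a solution contains something other than trees.

The possible positions of the peaks are known. Estes \cite{estes} proved Hoffman's conjecture that every totally real algebraic integer is an eigenvalue of a graph, and Salez \cite{salez} showed that the graph can be a tree. Li, So and Gutman \cite{lsg} deduced that every monic real-rooted integer polynomial divides the characteristic polynomial of a tree. These results do not control the complementary factor. The desired eigenvalue comes with many others, and an attempt to cancel those brings in new ones. In another direction, Schwenk \cite{schwenk} found an exchange of limbs that does not change the spectrum at all. His method was used by Butler et al.\ \cite{faux} to show that almost every tree is cospectral with some graph that is not a tree, and by Van de Berg and Van Werde \cite{vv} for the giant component of a sparse random graph.

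Below we show that the evident constraints are the only ones, even over the integers (Theorem 1). We then determine all changes of the spectrum that a limb exchange can produce regardless of the rest of the graph (Theorem 2). This strengthens the results of \cite{salez,lsg}, which are not used in the proof: up to a power of the variable, the complementary factor of an even polynomial can itself be the characteristic polynomial of a tree. It also allows us to prescribe a component of the cospectral graph in the setting of \cite{faux} (Theorem 3). Ensembles are treated in Theorem 4. Finally we return to dendrimers, the class containing all the graphs of \cite{kmnv}. For them the answer is the same if the spectrum may be rescaled (Theorem 5), and the opposite if it may not (Theorem 6).

From Salez's proof we borrow the recursion for rooted trees and the idea of obtaining positive partial fractions from suitably placed rational poles. He works with the values of rational functions at one algebraic number, whereas we need identities between the functions themselves. The principle of limb exchange is Schwenk's.

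All statements concern adjacency matrices of finite simple graphs. The trees we construct can be very large, and their degrees are not bounded.

\section{Graphs under consideration: trees and dendrimers}

For a graph $G$ with $|G|$ vertices, let $\phi_G(\lambda)=\det(\lambda-A_G)$, and let $M_G(\lambda)$ be the multiplicity of $\lambda$ as an eigenvalue. An \emph{ensemble} is a family of concentrations $c_G\ge0$, indexed by connected graphs, with $\sum_G c_G|G|=1$. Its spectral density is
\be
\rho(\lambda)=\sum_G c_G\,M_G(\lambda).
\ee
A probability distribution $\mathbb{P}$ with finite mean size gives the ensemble $c_G=\mathbb{P}(G)/\mathbb{E}|G|$, and $\rho$ is then the density used in \cite{kmnv}.

An algebraic integer $\theta$ is totally real if all its conjugates are real. Its \emph{orbit} is the set of conjugates of $\theta$ and of $-\theta$. Apart from $\{0\}$, the orbits are the root sets of the polynomials $f(\lambda^2)$, where $f\in\ZZ[x]$ is monic and irreducible with only positive roots.

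\begin{definition}
A function $m:\RR\to\ZZ$ is \emph{admissible} if it is a finite integer combination of indicator functions $1_O$ of orbits. A \emph{sum rule} for a class of ensembles is a bounded function $w:\RR\to\RR$ such that $\sum_\lambda w(\lambda)\rho(\lambda)=0$ throughout the class. It is \emph{trivial} if $w$ sums to zero over every orbit.
\end{definition}

For a bipartite graph the spectrum is symmetric and $\phi_G$ is a monic integer polynomial, so $M_G$ is admissible.

Throughout we write $x=\lambda^2$. For a tree $T$ with root $r$, define the normalized resolvent
\be
\gamma_{T,r}=\frac{1}{\lambda}\big[(\lambda-A_T)^{-1}\big]_{rr}=\frac{\phi_{T-r}}{\lambda\,\phi_T}.
\label{eq:gamma}
\ee
We omit $r$ when the root is clear. If $T$ is obtained by joining a new root to the roots of $T_1,\dots,T_s$, the Schur complement formula gives
\be
\phi_T=\lambda\Big(1-\sum_i\gamma_{T_i}\Big)\prod_i\phi_{T_i},\qquad
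\gamma_T=\frac{1}{x\big(1-\sum_i\gamma_{T_i}\big)}.
\label{eq:rec}
\ee
Thus $\gamma_T$ is a rational function of $x$, equal to $1/x$ for a single vertex.

\begin{definition}
For positive integers $b_1,b_2,\dots$, let $\calB_1$ be a single vertex, and let $\calB_{j+1}$ consist of a root joined to the roots of $b_j$ copies of $\calB_j$. The tree $\calB_k=\calB(b_1,\dots,b_{k-1})$ is a \emph{dendrimer}, or generalized Bethe tree, with $k$ levels.
\end{definition}

Examples are the chain $\calB(1,\dots,1)$, the full binary tree $\calT_k=\calB(2,\dots,2)$ and the star $\calS_{k,p}=\calB(1,\dots,1,p)$. Put
\be
K_0=1,\qquad K_1=\lambda,\qquad K_{j+1}=\lambda K_j-b_jK_{j-1}.
\label{eq:K}
\ee
Induction in (\ref{eq:rec}) gives the known formulas (cf.\ \cite{rojo})
\be
\gamma_{\calB_j}=\frac{K_{j-1}}{\lambda K_j},\qquad
\phi_{\calB_{j+1}}=\frac{K_{j+1}}{K_j}\,\phi_{\calB_j}^{\,b_j}.
\label{eq:bethe}
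\ee
In particular,
\be
\gamma_{\calB(b_1,b_2,b_3)}=\frac{x-b_1-b_2}{x^2-(b_1+b_2+b_3)x+b_1b_3}.
\label{eq:four}
\ee
When all $b_j=1$ we write $F_j$ for $K_j$. This is the characteristic polynomial of the chain with $j$ vertices, and $F_j(2\cos\vartheta)=\sin\big((j+1)\vartheta\big)/\sin\vartheta$.

\section{Results}

\subsection{Trees: examples}

Two small cases show what is to be proved. A ring of six vertices together with one isolated vertex has the spectrum $\pm2,\pm1,\pm1,0$, and so does the star $\calS_{3,3}$. In this classical example a molecule with a cycle is traded for a difference of two trees.

Next, the full binary tree $\calT_3$ satisfies
\[
2\gamma_{\calT_3}=\frac{2(x-2)}{x(x-4)}=\frac1x+\gamma_{\calS_{2,4}}.
\]
In a large binary tree, replace two sibling copies of $\calT_3$ by one leaf and one star $\calS_{2,4}$. By (\ref{eq:rec}), the resolvent at their parent is unchanged, and the characteristic polynomial of the whole tree is divided by $\lambda^2(x-2)^2(x-4)$. The multiplicities of $0$, $\pm\sqrt2$ and $\pm2$ drop, and all others stay the same.

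\subsection{Trees: theory}

\subsubsection{Spectra of forests}

\begin{theorem}
The following statements hold.
\begin{enumerate}
\item A function $m$ equals $M_{\calF}-M_{\calF'}$ for some forests $\calF,\calF'$ if and only if it is admissible.
\item If $m=1_O$ for one orbit $O$, the forests can be chosen so that at most two of their components are not dendrimers.
\item Two graphs can be made cospectral by adding a disjoint forest to each if and only if they have the same number of closed walks of every odd length. For every bipartite graph $G$ there is a forest $\calF'$ such that the disjoint union $G\cup\calF'$ is cospectral with a forest.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility is necessary because forests are bipartite. Statement 3 follows from statement 1, since $M_G-M_{G'}$ is admissible exactly when it is even, that is, when its odd moments vanish. The orbit $\{0\}$ is realized by a single vertex. It remains to write $f(\lambda^2)$ as a quotient of characteristic polynomials of forests of the kind described in statement 2, where
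\[
f(x)=(x-\xi_1)\cdots(x-\xi_d)\in\ZZ[x]
\]
is irreducible and the $\xi_j$ are positive and distinct.

We shall find two sums of resolvents, $H_1$ and $H_2$, with $1-H_1=\Theta\,(1-H_2)$, where $\Theta$ is $f$ times a product of resolvents of dendrimers. This is a linear equation for the numbers of branches of each type, and it must be solved in nonnegative integers. Steps 1--4 give a positive solution of the homogeneous equation. Step 5 adds a large multiple of it to an integer solution of the inhomogeneous one.

\emph{Step 1: a chain rooted at its different vertices.} Write $F_{2N}(\lambda)=U(x)$. The monic polynomial $U$ has the $N$ simple roots $4\cos^2\frac{\pi k}{2N+1}$, $1\le k\le N$. The root sets for $N=2d$ and $N=2d+1$ are disjoint, because $4d+1$ and $4d+3$ are coprime. As $f$ is irreducible, we can fix $N\in\{2d,2d+1\}$ such that $U$ is coprime to $f$.

The chain with $2N$ vertices, rooted at its $i$-th vertex, has the resolvent $\chi_i=F_{i-1}F_{2N-i}/(\lambda U)$. With $\chi_0=0$, the trigonometric form of $F_j$ gives
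\be
\chi_{i+1}-\chi_i=\frac{F_{2N-2i-1}/\lambda}{U},\qquad 0\le i\le N-1.
\ee
The numerator is a monic integer polynomial in $x$ of degree $N-i-1$. Hence
\be
\chi_1,\dots,\chi_N\ \text{ is a $\ZZ$-basis of }\ \{P/U:\ P\in\ZZ[x],\ \deg P<N\}.
\label{eq:basis}
\ee
Choose positive rationals $u_i$ with sum $1$ such that
\[
\kappa=\sum_{i=1}^N u_i\chi_i
\]
vanishes at no $\xi_j$. This is possible because $1/U$ lies in the span of the $\chi_i$, so each condition excludes only a hyperplane through the origin. Note that $x\kappa(x)\to1$ as $x\to\infty$.

\emph{Step 2: rational poles near the roots of $f$.} For $(a_1,\dots,a_d)$ close to $(\xi_1,\dots,\xi_d)$, the $a_j$ are positive, distinct and not roots of $U$. Expand
\be
\frac{\kappa(x)f(x)}{\prod_j(x-a_j)}=\sum_{i=1}^N u_i'\chi_i+\sum_{j=1}^d\frac{\varepsilon_j}{x-a_j}.
\label{eq:limit}
\ee
As $a\to\xi$, the residues at the roots of $U$ tend to those of $\kappa$, so $u_i'\to u_i$. Also
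\[
\varepsilon_j=(a_j-\xi_j)\,\kappa(a_j)\prod_{l\ne j}\frac{a_j-\xi_l}{a_j-a_l}=(a_j-\xi_j)\big(\kappa(\xi_j)+o(1)\big).
\]
Fix rational $a_j$ such that $a_j-\xi_j$ has the sign of $\kappa(\xi_j)$, and take them so close to $\xi_j$ that
\be
u_i'>0,\qquad 0<\varepsilon_j<1\qquad\text{for all }i,j.
\label{eq:pos}
\ee

\emph{Step 3: dendrimers that approximate these poles.} Fix an integer $B>\max_j a_j$. Let $t\to\infty$ through the multiples of a common denominator of the $a_j$. Consider the dendrimers
\[
\calB\big(jta_j,\ jt(B-a_j),\ B\big)\qquad\text{and}\qquad\calB\big(B,\ jt(B-a_j),\ jta_j\big).
\]
By (\ref{eq:four}) their resolvents have a common denominator:
\be
g_j=\frac{x-jtB}{Q_j},\qquad g_j^*=\frac{x-jtB+jta_j-B}{Q_j},\qquad Q_j=x^2-(jt+1)Bx+jtBa_j .
\ee
One root $\alpha_j$ of $Q_j$ tends to $a_j$, and the other is $\beta_j=jtB+B-\alpha_j$. Therefore
\be
g_j(x)=\frac{1}{x-\alpha_j}\left(1+\frac{B-\alpha_j}{x-\beta_j}\right).
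\label{eq:gj}
\ee
The bracket tends to $1$ uniformly on bounded sets. It also tends to $1$ at $x=\beta_l$ for $l\ne j$, since $|\beta_l-\beta_j|\to\infty$.

\emph{Step 4: positivity.} Put $\Theta=f\,g_1\cdots g_d$. The function $\kappa\Theta$ vanishes at infinity. For large $t$ the polynomial $UQ_1\cdots Q_d$ has simple roots and $g_j,g_j^*$ are linearly independent. So there is a unique expansion with rational coefficients,
\be
\kappa\Theta=\sum_{i=1}^N u_i''\chi_i+\sum_{j=1}^d\big(p_jg_j+p_j^*g_j^*\big).
\label{eq:exp}
\ee
We claim that all these coefficients are positive for large $t$. By (\ref{eq:gj}), the residues of $\kappa\Theta$ at the roots of $U$ tend to those of (\ref{eq:limit}). Hence $u_i''\to u_i'>0$.

Let $W_j=\kappa f\prod_{l\ne j}g_l$. Comparing residues in (\ref{eq:exp}) at $y=\alpha_j$ and $y=\beta_j$ gives
\be
W_j(y)=p_j+p_j^*\,\omega_j(y),\qquad \omega_j(y)=1+\frac{jta_j-B}{y-jtB}.
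\ee
By (\ref{eq:limit}) and (\ref{eq:gj}) we have $W_j(\alpha_j)\to\varepsilon_j$. At $\beta_j$ we have $\kappa\sim\beta_j^{-1}$, $f\sim\beta_j^{d}$ and $g_l\sim\beta_j^{-1}$ for $l\ne j$, so $W_j(\beta_j)\to1$. Furthermore $\omega_j(\alpha_j)\to1-a_j/B$, while
\[
\omega_j(\beta_j)=1+\frac{jta_j-B}{B-\alpha_j}\to+\infty .
\]
Since $\varepsilon_j<1$, the number
\[
p_j^*=\frac{W_j(\beta_j)-W_j(\alpha_j)}{\omega_j(\beta_j)-\omega_j(\alpha_j)}
\]
is eventually positive and tends to $0$. Then $p_j\to\varepsilon_j>0$. This proves the claim, and we fix such a $t$.

\emph{Step 5: integrality.} Define $h_1$ and $h_2$ by
\be
1-h_1=\frac{x^{N-2d}f(x)\prod_j(x-jtB)}{U},\qquad 1-h_2=\frac{x^{N-2d}\prod_jQ_j}{U}.
\ee
Then $1-h_1=\Theta\,(1-h_2)$. Both numerators are monic integer polynomials of degree $N$. By (\ref{eq:basis}), $h_1$ and $h_2$ are therefore integer combinations of the $\chi_i$. For any $L$ the functions
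\[
H_1=h_1+L\kappa\Theta,\qquad H_2=h_2+L\kappa
\]
again satisfy $1-H_1=\Theta\,(1-H_2)$. Take for $L$ a large common multiple of the denominators of all $u_i,u_i'',p_j,p_j^*$. Then $H_1$ and $H_2$ are combinations of $\chi_i,g_j,g_j^*$ with nonnegative integer coefficients.

For $s=1,2$, let $X_s$ consist of a root joined to as many rooted chains and dendrimers as the coefficients of $H_s$ prescribe. By (\ref{eq:rec}), $\gamma_{X_2}/\gamma_{X_1}=\Theta$, that is,
\be
f(\lambda^2)=\frac{\gamma_{X_2}}{\gamma_{X_1}\,g_1\cdots g_d}.
\ee
By (\ref{eq:gamma}), the right-hand side is a quotient of characteristic polynomials of forests. Their components are $X_1$, $X_2$ and dendrimers, including chains and single vertices.
\end{proof}

\subsubsection{Spectrum of a single tree}

We now carry out the same changes inside one connected molecule. A \emph{limb} of a graph is a rooted subtree attached to the rest of the graph by a single edge at its root.

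\begin{theorem}
For a function $m:\RR\to\ZZ$ the following are equivalent:
\begin{enumerate}
\item $m=M_{T'}-M_T$ for some trees $T,T'$;
\item $m$ is admissible and
\be
\sum_\lambda m(\lambda)\,(\lambda^2-2)=0;
\label{eq:balance}
\ee
\item there are rooted trees $R,R'$ such that, in every graph with a limb $R$, replacing it by $R'$ changes the multiplicity of each $\lambda$ by exactly $m(\lambda)$.
\end{enumerate}
\end{theorem}

For admissible $m$ the sum $\sum m(\lambda)\lambda^2$ is an even integer. So (\ref{eq:balance}) merely determines $m(0)$, and the change of the nonzero spectrum is subject only to admissibility.

\begin{proof}
Statement 3 implies statement 1: attach $R$ to a single vertex. A tree has $|T|-1$ edges, so
\be
\sum_\lambda M_T(\lambda)(\lambda^2-2)=2(|T|-1)-2|T|=-2.
\label{eq:euler}
\ee
Hence statement 1 implies statement 2. It remains to derive statement 3 from statement 2.

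Call a rational function \emph{exchangeable} if it equals $\prod_i\phi_{T_i}^{\,n_i}$ for some rooted trees $T_i$ and integers $n_i$ with $\sum_in_i\gamma_{T_i}=0$. Exchangeable functions form a multiplicative group. Given such a function $\Phi$, let $R'$ be a root joined to $n_i$ copies of $T_i$ for each $n_i>0$. Let $R$ be a root joined to $-n_i$ copies of $T_i$ for each $n_i<0$. By (\ref{eq:rec}), $\gamma_{R'}=\gamma_R$ and $\phi_{R'}=\Phi\,\phi_R$. If $R$ is attached to a vertex $v$ of a graph $G$, the resulting graph has the characteristic polynomial
\[
\phi_R\,\big(\phi_G-\lambda\gamma_R\,\phi_{G-v}\big).
\]
So replacing $R$ by $R'$ multiplies the characteristic polynomial by $\Phi$.

We claim that $\phi_C/\lambda$ is exchangeable for every tree $C$. Fix a vertex $r$ of $C$ and form two trees. The tree $C'$ consists of two copies of $C$ and a new vertex $o$ adjacent to both copies of $r$. (This doubling is a standard source of localized eigenvectors, see \cite{gol}.) The tree $C''$ is $C$ with two new leaves attached at $r$; call one of them $\ell$. Let $J$ be the weighted tree obtained from $C$ by joining a new vertex $*$ to $r$ by an edge of weight $\sqrt2$, and define $\phi_J$ and $\gamma_{J,v}$ from its weighted adjacency matrix.

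Each of $C'$ and $C''$ has an evident involution. Splitting vectors into symmetric and antisymmetric parts gives the orthogonal equivalences $A_{C'}\cong A_J\oplus A_C$ and $A_{C''}\cong A_J\oplus(0)$. Therefore
\be
\begin{aligned}
&\phi_{C'}=\phi_J\phi_C, &\qquad& 2\gamma_{C',r}=\gamma_{J,r}+\gamma_{C,r}, &\qquad& \gamma_{C',o}=\gamma_{J,*},\\
&\phi_{C''}=\lambda\phi_J, && \gamma_{C'',r}=\gamma_{J,r}, && 2\gamma_{C'',\ell}=\gamma_{J,*}+1/x .
\end{aligned}
\label{eq:split}
\ee
The resulting identity $2\gamma_{C',r}-\gamma_{C'',r}-\gamma_{C,r}=0$ shows that
\[
\Psi=\frac{\phi_{C'}^2}{\phi_{C''}\,\phi_C}=\frac{\phi_J\,\phi_C}{\lambda}
\]
is exchangeable.

For a second identity, put $s(v)=(-1)^{\mathrm{dist}(v,r)}$ on $C'$, and let $\Delta=\sum_{v\in C}s(v)$, the sum being over one copy of $C$. The diagonal matrix $S$ with entries $s(v)$ anticommutes with $A_{C'}$. Hence $\mathrm{tr}(SA_{C'}^k)=0$ for $k\ge1$, and $\sum_{v\in C'}s(v)\gamma_{C',v}=(\mathrm{tr}\,S)/x$. By the symmetry of $C'$ this reads
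\[
2\sum_{v\in C}s(v)\gamma_{C',v}-\gamma_{C',o}=\frac{2\Delta-1}{x}.
\]
Substituting $\gamma_{C',o}=2\gamma_{C'',\ell}-1/x$ from (\ref{eq:split}) and dividing by $2$, we obtain an identity that still has integer coefficients:
\be
\sum_{v\in C}s(v)\gamma_{C',v}-\gamma_{C'',\ell}-\frac{\Delta-1}{x}=0 .
\ee
Thus $\phi_{C'}^{\Delta}/(\phi_{C''}\lambda^{\Delta-1})=\Psi^{\Delta}/\phi_J$ is exchangeable. It follows that $\phi_J$ is exchangeable, and so is $\Psi/\phi_J=\phi_C/\lambda$. This proves the claim.

Now let $m$ satisfy statement 2. By Theorem 1, $m=\sum_in_iM_{C_i}$ for some trees $C_i$ and integers $n_i$. Equations (\ref{eq:balance}) and (\ref{eq:euler}) give $\sum_in_i=0$. Hence
\[
\prod_\theta(\lambda-\theta)^{m(\theta)}=\prod_i\left(\frac{\phi_{C_i}}{\lambda}\right)^{n_i}
\]
is exchangeable, which is statement 3.
\end{proof}

A typical large tree has many copies of every fixed limb, so all these exchanges can be performed in it.

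\begin{theorem}
Let $T$ be a uniformly random labelled tree on $n$ vertices. Each of the following holds with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item Fix an admissible $m$ satisfying (\ref{eq:balance}). For every integer $j$ with $|j|\le\eta n$, where $\eta>0$ depends only on $m$, some tree has the multiplicities $M_T+jm$.
\item Fix a connected bipartite graph $G$ with $e\ge|G|$ edges. Then $T$ is cospectral with the disjoint union of $G$, a tree, and $e-|G|$ isolated vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard count of limbs. Let $R$ be a rooted tree with $k$ vertices and $a$ root-preserving automorphisms, and let $Y$ be the number of limbs of $T$ isomorphic to $R$. For $n>2k$ these limbs are pairwise disjoint and non-adjacent. Cayley's formula gives
\[
\mathbb{E}\,Y=\frac{n!\,(n-k)^{n-k-1}}{a\,(n-k)!\;n^{n-2}}\sim\frac{n\exp(-k)}{a},\qquad
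\mathbb{E}\,Y(Y-1)=\frac{n!\,(n-2k)^{n-2k}}{a^2(n-2k)!\;n^{n-2}}\sim(\mathbb{E}\,Y)^2 .
\]
By Chebyshev's inequality, $Y/n$ converges in probability to a positive constant. Apply this to the trees $R$ and $R'$ of Theorem 2. Replacing $j$ copies of $R$ by $R'$, or $-j$ copies of $R'$ by $R$, proves statement 1. For statement 2 take $j=1$ and $m=-M_G-(e-|G|)1_{\{0\}}$, which satisfies (\ref{eq:balance}).
\end{proof}

\subsubsection{Spectral density of tree ensembles}

Call an ensemble of trees \emph{complete} if $c_T>0$ for every tree $T$. An example is the exponentially weighted ensemble
\[
c_T=\frac{\nu^{|T|-1}\exp(-\nu|T|)}{|\mathrm{Aut}\,T|},\qquad 0<\nu\le1,
\]
which describes the clusters of a sparse random graph of mean degree $\nu$, at or below the percolation threshold \cite{er}.

\begin{theorem}
The following statements hold.
\begin{enumerate}
\item Every sum rule valid for all ensembles of trees is trivial.
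\item Let $\rho$ be the density of a complete ensemble of trees. There are numbers $\epsilon_O>0$, indexed by the nonzero orbits, with the following property. Whenever $|\delta_O|\le\epsilon_O$ for all $O$, some ensemble of trees has the density $\rho+\delta_O$ on each nonzero orbit $O$.
\item For the same $\rho$ and any connected bipartite graph $G$, some ensemble with $c_G>0$ has the density $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
A sum rule $w$ applies to ensembles with a single species, so $\sum_\lambda w(\lambda)M_T(\lambda)=0$ for every tree. By Theorem 1, $w$ sums to zero over every orbit.

For statement 2, enumerate the nonzero orbits as $O_1,O_2,\dots$. By Theorem 1 there are finite sums
\[
1_{O_i}-|O_i|\,1_{\{0\}}=\sum_Tn_i(T)\,M_T .
\]
Summing over $\lambda$ gives $\sum_Tn_i(T)|T|=0$. Choose $\epsilon_{O_i}>0$ such that $\epsilon_{O_i}|n_i(T)|\le2^{-i}c_T$ for all $T$, and put $c_T'=c_T+\sum_i\delta_{O_i}n_i(T)$. Then $0\le c_T'\le2c_T$, and all the double series involved converge absolutely. Hence $\sum_Tc_T'|T|=1$, and the new ensemble has the required density.

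For statement 3, write $M_G=\sum_Tn(T)M_T$ as a finite sum. For small $\epsilon>0$, replace each $c_T$ by $c_T-\epsilon\,n(T)$ and add $G$ with concentration $\epsilon$. This preserves the density and the normalization.
\end{proof}

\subsection{Dendrimers: theory}

\subsubsection{Spectra of dendrimers up to scale}

For one orbit, Theorem 1 uses at most two trees that are not dendrimers. They can be avoided if, as in \cite{kmnv}, spectra are compared up to a stretching of the axis.

\begin{theorem}
For every admissible $m$ there are a positive integer $q$ and forests $\calF,\calF'$ of dendrimers such that $M_{\calF}(\sqrt q\,\lambda)-M_{\calF'}(\sqrt q\,\lambda)=m(\lambda)$ for all $\lambda$.
\end{theorem}

\begin{proof}
The orbit $\{0\}$ is again realized by a single vertex. Let $O$ be a nonzero orbit with $n$ elements and polynomial $f(\lambda^2)$. The uniform measure on $O$ is symmetric and has rational moments. By the classical three-term recurrence \cite{szego}, its monic orthogonal polynomials satisfy (\ref{eq:K}) with positive rational $b_1,\dots,b_{n-1}$ and $K_n=f(\lambda^2)$.

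Let $q$ be a common denominator of the $b_j$ for all the orbits occurring in $m$. The last polynomial (\ref{eq:K}) of the dendrimer $\calB(qb_1,\dots,qb_{n-1})$ is $q^{n/2}f(\lambda^2/q)$, whose root set is $\sqrt q\,O$. By (\ref{eq:bethe}) and induction, each polynomial $K_j$ of a dendrimer is a product of integer powers of characteristic polynomials of dendrimers.
\end{proof}

\subsubsection{Spectral density of dendrimer ensembles}

The rescaling cannot be dropped. The reason is that modulo $2$ every dendrimer has the characteristic polynomial of a forest of linear chains.

Every element of the algebraic closure of $\FF_2$ can be written as $\zeta+\zeta^{-1}$, with $\zeta\neq0$ unique up to inversion. For an irreducible $P\in\FF_2[\lambda]$ with a root $\zeta+\zeta^{-1}$, call the multiplicative order of $\zeta$ the \emph{period} of $P$. It does not depend on the choice of the root, because squaring preserves this order. Let $v_P(\Pi)$ be the exponent of $P$ in the reduction modulo $2$ of a monic integer polynomial $\Pi$. For a real algebraic integer $\theta$ with minimal polynomial $\Pi_\theta$, put
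\be
w_P(\theta)=\frac{v_P(\Pi_\theta)}{\deg\Pi_\theta}\in[0,1].
\ee
Set $w_P=0$ at all other real numbers, and write $\rho[P]=\sum_\lambda w_P(\lambda)\rho(\lambda)$.

\begin{theorem}
The following statements hold.
\begin{enumerate}
\item If $P$ and $P'$ have the same period, then $\rho[P]=\rho[P']$ for every ensemble of dendrimers.
\item Infinitely many of these sum rules $w_P-w_{P'}$ are linearly independent modulo the trivial ones.
\item Let the \emph{comb} be the chain of four vertices with a leaf attached to each of them. In any ensemble consisting of combs and arbitrary dendrimers, the concentration of combs is
\be
\tfrac12\big(\rho[P_1]-\rho[P_2]\big),\qquad P_1=\lambda^4+\lambda^3+\lambda^2+\lambda+1,\quad P_2=\lambda^4+\lambda+1 .
\label{eq:comb}
\ee
\end{enumerate}
\end{theorem}

\begin{proof}
Factoring $\phi_G$ over $\ZZ$ gives $\sum_\lambda w_P(\lambda)M_G(\lambda)=v_P(\phi_G)$. Hence
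\be
\rho[P]=\sum_Gc_G\,v_P(\phi_G).
\label{eq:rhoP}
\ee
By (\ref{eq:bethe}), the characteristic polynomial of a dendrimer is a product of powers of its polynomials $K_j$. Modulo $2$, each $b_i$ in (\ref{eq:K}) may be replaced by $0$ or $1$. So $K_j$ is congruent to the characteristic polynomial of a chain in which the bonds with even $b_i$ have been cut. It is therefore enough to show that $v_P(F_n)$ depends only on $n$ and the period of $P$.

The only polynomial of period $1$ is $P=\lambda$, so let $P$ have a root $\zeta+\zeta^{-1}$ with $\zeta\ne1$. We use the identity
\[
F_n(z+z^{-1})=\frac{z^{2n+2}-1}{z^n(z^2-1)} .
\]
In characteristic $2$, neither the denominator nor the derivative $1-z^{-2}$ of $z+z^{-1}$ vanishes at $\zeta$. Since $P$ has simple roots, $v_P(F_n)$ equals the multiplicity of $\zeta$ as a root of $z^{2n+2}-1$. This depends only on $n$ and the order of $\zeta$, which proves statement 1.

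For statement 2 we first show that the functions $w_P$ are linearly independent modulo trivial sum rules. Let $P$ have degree $k$. Write it as $\lambda^k+P_0(\lambda)$, and regard $P_0$ as an integer polynomial with coefficients $0$ and $1$. The polynomial
\[
\Pi(\lambda)=\prod_{i=1}^k(\lambda-2Li)+P_0(\lambda)
\]
reduces to $P$. For a large integer $L$ it alternates in sign at $L,3L,\dots,(2k+1)L$, so all its roots are real. The root multiplicities of $\Pi(\lambda)\Pi(-\lambda)$ form an admissible function $m$, and $\sum_\lambda w_{P'}(\lambda)m(\lambda)$ equals $2$ if $P'=P$ and $0$ otherwise. Trivial sum rules vanish on admissible functions, so the independence follows.

Next, there are $\varphi(2^k+1)/2$ elements $\zeta+\zeta^{-1}$ with $\zeta$ of order $2^k+1$, where $\varphi$ is Euler's function. They lie in $\FF_{2^k}$, because $\zeta^{2^k}=\zeta^{-1}$, and so have degree at most $k$. For large $k$ their number exceeds $k$. Thus infinitely many periods are shared by at least two polynomials, which proves statement 2.

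Finally,
\[
F_8+F_7\equiv\lambda^8+\lambda^7+\lambda^6+\lambda^4+1\equiv P_1P_2\pmod 2,
\]
and $z^8(F_8+F_7)(z+z^{-1})=1+z+\dots+z^{16}$. So $P_1$ and $P_2$ both have period $17$, and dendrimers contribute nothing to (\ref{eq:comb}). The characteristic polynomial of the comb is
\[
\lambda^8-7\lambda^6+13\lambda^4-7\lambda^2+1\equiv P_1^2\pmod2 .
\]
Statement 3 now follows from (\ref{eq:rhoP}).
\end{proof}

\section{Conclusion}

We have determined all linear relations between the peak heights of tree ensembles and compared them with those of dendrimer ensembles.
\begin{itemize}
\item For trees of unrestricted degree, the only relations are those imposed by conjugation and by the change of sign. In this sense the number-theoretic view of \cite{kmnv} is exact. Against a complete background of trees, a small enough admixture of any given bipartite molecule can be hidden entirely by adjusting the background.
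\item Every admissible change of the nonzero spectrum can be made by exchanging one limb, and almost every large labelled tree has the required limb.
\item Differences of forests of dendrimers realize every admissible function up to scale. At fixed scale they do not, and the spectrum retains topological information. For instance, (\ref{eq:comb}) gives the concentration of combs in an otherwise unknown mixture of chains, equal-armed stars and other dendrimers.
\end{itemize}

Three questions remain open here. We do not know whether Theorem 6 lists all sum rules for dendrimers. We do not know whether Theorem 1 has an analogue for trees of bounded degree, since the integer $L$ in Step 5 forces a root of large degree. Finally, the Laplacian spectrum behaves differently: the number of independent cycles of a graph equals $\frac12\sum_{\lambda\ne0}(\lambda-2)$, summed over its Laplacian eigenvalues, so forests obey at least one nontrivial relation. It would be interesting to know whether this is the only one.

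\end{document}
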